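# Co-Optimization of Motion, Communication, and Sensing: Inverse-Square Error Decay and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot crosses a grid, senses a list of sites in a prescribed order, and uploads the data over a predicted fading channel before a deadline. Its path and transmission rates are to be chosen for minimum energy. Cai and Mostofi applied Monte Carlo tree search (MCTS) to this problem and bounded the probability of a wrong move by $O(1/\ln n)$ after $n$ iterations, with unspecified instance-dependent constants. We keep their decision rule but replace the sampling by a deterministic search. After $n\ge B$ real-arithmetic operations, the relative energy error is at most $(B/n)^2$, where $B$ is an explicit polynomial in the numbers of cells, sites, and waypoints and in the peak rate. It does not depend on the channel. The failure probability is zero once $n>B/\sqrt\Delta$, where $\Delta$ is the relative gap to the best suboptimal move. If the channel map has a known resolution $\eta$ on a logarithmic scale, an exact optimum is found in a number of operations that is linear in $1/\eta$ and polynomial in the other parameters. For general channel maps, choosing an optimum move is NP-hard, and none of the exponents of $n$, $\Delta$, and $\eta$ can be improved under the Strong Exponential Time Hypothesis (SETH). The original MCTS can need exponentially many iterations even when the gap is constant.**

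***Index Terms*—Approximation algorithms, communication-aware robotics, computational complexity, Monte Carlo tree search.**

## I. Introduction

A mobile robot can save transmission energy by driving to places where its wireless link is strong. The detour costs time and motion energy, and it is useful only if the data have already been collected. Motion, communication, and sensing therefore have to be planned together.

Earlier studies optimize speed and rate along a given trajectory [1], or plan the route through mixed-integer programming [2], optimal control [3], or random sampling [4]. Closest to this article is the work of Cai and Mostofi [5], whose problem we study. They search the tree of partial paths with the UCT algorithm [6] and move toward the best complete path seen. Their main result [5, Th. 6] states that, for sufficiently large $n$, this move is wrong with probability at most $\tilde\rho/\ln n$. They also bound the bias of the best reward by $O(\ln n/n)$ [5, Th. 3].

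These bounds leave the dependence on the instance open. That dependence is the central issue, since enumerating all paths is also eventually exact. The general MCTS literature does not settle it. Shah *et al.* [7] point out that the analysis in [6] is incomplete, and they prove an $O(n^{-1/2})$ value error for a modified bonus at fixed depth. Recent regret asymptotics for deterministic UCT also hold the tree fixed [8]. As the depth grows, UCT can need a tower of exponentials, and its polynomial variant a double exponential [9], [10].

Approximation schemes are known for other problems that combine routing with resource allocation [11], [12]. Their running times are at least linear in $1/\epsilon$ for relative error $\epsilon$. We share their use of dynamic programming over a discretized resource, and we use a Monge speedup that also appears in [13]. Second-order discretization error is classical in smooth dynamic programming [14], [15]. Here, the value function is a minimum over exponentially many paths and need not be smooth, convex, or even continuous. Our key step is to construct a nonuniform grid that preserves every constraint and has second-order *relative* error for all channels and data loads.

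Our contributions, for grid paths with a prescribed order of sites, are as follows.

1) We give a deterministic search whose relative error after $n\ge B$ real-arithmetic operations is at most $(B/n)^2$, with $B$ polynomial and independent of the channel. It makes no wrong move once $n>B/\sqrt\Delta$. For maps of known logarithmic resolution $\eta$, it finds an exact optimum with work linear in $1/\eta$ (Theorem 1).
2) For general channel maps, we prove that choosing an optimum move is NP-hard, even without sensing. Under SETH, the three exponents above are optimal among algorithms with polynomial dependence on the instance size (Theorem 2).
3) We prove unconditionally that the MCTS of [5] has no such polynomial guarantee, so a change of search procedure is necessary (Proposition 2).

Section II collects the models and tools, and Section III states the problem. Section IV presents the algorithm, Section V proves the upper and lower bounds, and Section VI concludes.

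## II. Preliminaries

### A. Communication and Motion Energy Models

We use the models of [5], with spectral efficiency measured in nats. Transmitting at efficiency $r\in[0,\bar r]$ from location $p$, for a slot of length $t_c$, has expected energy

$$c(p)(e^r-1),\qquad c(p)=\frac{t_c}{Z}\,\mathbb E\!\left[\frac1{\Upsilon(p)}\right]>0 .$$

Here, $\Upsilon(p)$ is the predicted channel-to-noise ratio, $Z$ is fixed by the target bit error rate, and $\bar r=r_{\max}\ln2$ is the peak efficiency. We call $c$ the *channel map* and treat it as an input. The map has *resolution* $\eta$ if $\ln c(p)-\ln c(p')\in\eta\mathbb Z$ for all $p,p'$. For example, a map stored in whole decibels has $\eta=(\ln10)/10$.

The workspace is a grid of $N$ square cells with eight-neighbor moves. The speed is constant, so the travel time $\mathscr T(P)$ and motion energy $\mathscr E_m(P)$ of a path $P$ are proportional to its length.

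### B. Monte Carlo Tree Search

In [5], a state is a partial path. An iteration descends the current tree by choosing, at state $s$, a child $s'$ that maximizes

$$\bar X_{s'}+\sqrt{2\ln(n_s)/n_{s'}}, \tag{1}$$

where $\bar X$ denotes average rewards and $n_s,n_{s'}$ are visit counts. Unvisited children have priority. The first state outside the tree is added to it, and the path is completed by random feasible moves, which we take to be uniform. A path with least energy $\mathscr E$ earns the reward $\max(0,1-\mathscr E/\mathscr E_{sp})$, where $\mathscr E_{sp}$ is the energy of a straight-line baseline.

### C. Algorithmic Tools

An *operation* is a real arithmetic step, a comparison, or an evaluation of the exponential. Finite precision is addressed in Remark 1.

*Fact 1 ([16]):* Suppose that an $m\times m'$ matrix satisfies the Monge inequality $A_{ik}+A_{i'k'}\le A_{ik'}+A_{i'k}$ for all $i<i'$ and $k<k'$. Then all its row minima can be found with $O(m+m')$ entry evaluations and comparisons.

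Subset Sum asks whether some subset of $m$ given positive integers sums to a target $b_0$. It is NP-hard [17]. SETH asserts that, for every $\gamma>0$, there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\gamma)v})$.

*Fact 2 ([18]):* Under SETH, for every $\gamma>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(b_0^{1-\gamma}2^{\delta m})$.

The reduction behind Fact 2 is deterministic, so the fact covers bounded-error algorithms if SETH holds for them.

Throughout, $h(x)=e^x-1-x$. We use the elementary bounds

$$x^2/3\le h(x)\le x^2\qquad(|x|\le1). \tag{2}$$

## III. Co-optimization Problem Formulation

The robot follows a path $P=[p_1,\dots,p_K]$ from $p_s$ to $p_f$ and transmits at efficiencies $R=[r_1,\dots,r_K]$. Let $\bar K$ be the largest number of waypoints that fits in the time budget $T$. There are $V$ sites, visited in a prescribed order as in [5]. Let $k_j$ be the index of the first waypoint within sensing range of site $j$.

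The initial load is $\tilde D_0$ b/Hz, and site $j$ adds $\tilde D_j$ b/Hz. Define the cumulative transmissions and loads

$$z_i=\sum_{k=1}^{i}r_k,\qquad S_j=\frac{\ln2}{t_c}\sum_{k=0}^{j-1}\tilde D_k\quad(0\le j\le V+1).$$

Thus $z_0=S_0=0$, and $S=S_{V+1}$ is the total load. Problem (6) of [5] then reads

$$
\begin{aligned}
\min_{P,R}\quad&\mathscr E(P,R)=\mathscr E_m(P)+\sum_{i=1}^Kc(p_i)(e^{r_i}-1)\\
\text{s.t.}\quad&\text{(a) } p_1=p_s,\ \ p_K=p_f,\ \ \mathscr T(P)\le T\\
&\text{(b) } k_1\le\dots\le k_V\le K\\
&\text{(c) } z_{k_j}\le S_j\ \ (1\le j\le V),\qquad z_K=S\\
&\text{(d) } 0\le r_i\le\bar r\ \ (1\le i\le K).
\end{aligned}\tag{3}
$$

A *plan* is a feasible pair $(P,R)$. It *extends* a state $s$ if $P$ begins with $s$. Let $E^\star(s)$ be the least energy of such a plan, or $\infty$ if there is none. We consider a current state with $0<E^\star(s)<\infty$. In particular, $S\le\bar K\bar r$.

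Let $C_s$ be the set of next states. Stopping at $p_f$, when permitted, counts as a next state, so $|C_s|\le9$. A state $s'\in C_s$ is *optimum* if $E^\star(s')=E^\star(s)$, and it need not be unique. The *gap* is

$$\Delta=\min\Big(\{1\}\cup\Big\{\tfrac{E^\star(s')}{E^\star(s)}-1:\ s'\in C_s\text{ is not optimum}\Big\}\Big).$$

During a search, let $\widehat E(s')$ be the least energy among the plans found that extend $s'$. The decision is

$$s^\pi\in\operatorname*{argmin}_{s'\in C_s}\widehat E(s'). \tag{4}$$

This is the maximum-reward rule of [5], with ties in reward broken by energy. It *fails* if $s^\pi$ is not optimum.

## IV. Solving the Co-optimization Problem via Data Grids

We first show how to optimize over all paths when the values $z_i$ are confined to a finite set. We then choose that set.

### A. Co-optimization on a Fixed Data Grid

Let $\Lambda\subset[0,S]$ be finite and contain $0$ and $S$. A *$\Lambda$-plan* is a plan with $z_i\in\Lambda$ for all $i$.

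*Proposition 1:* Given $\Lambda$ in sorted order and a state $s'$, one can find a least-energy $\Lambda$-plan extending $s'$, or determine that none exists, in $O(N(V+1)\bar K^2|\Lambda|)$ operations.

*Proof:* Give a partial path the label $u=(p,\alpha,\beta,j)$. Here, $p$ is its last cell, $\alpha$ and $\beta$ count its axial and diagonal moves, and $1,\dots,j$ are the sites sensed so far. Draw an arc to $u'=(p',\alpha',\beta',j')$ when:

- $p'$ is a neighbor of $p$, and the move counts are updated accordingly;
- the new counts respect the time budget;
- the unsensed sites within range of $p'$ are exactly $j+1,\dots,j'$.

Add a source with $j=0$ and a zero-length arc to the label of $[p_s]$. This graph is acyclic and has $O(N(V+1)\bar K^2)$ arcs. Its paths from the source to labels $(p_f,\alpha,\beta,V)$ correspond exactly to the paths satisfying (a) and (b).

To impose the prefix $s'$, delete all other labels at the depths it occupies, and all deeper labels if $s'$ stops. If the robot must stop on first reaching $p_f$, also delete the arcs leaving that cell.

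Since $z_i$ is nondecreasing, the inequalities in (c) hold if and only if $z_i\le S_{j+1}$ whenever waypoint $i$ is entered from a label with counter $j$.

Let $J(u,z)$ be the least energy needed to reach $u$ with cumulative transmission $z$, using only values in $\Lambda$. At the source, $J$ is $0$ for $z=0$ and $\infty$ otherwise. Then

$$J(u',z')=\min_{\substack{u\to u'\\ z'\le S_{j(u)+1}}}\ \min_{\substack{z\in\Lambda\\ 0\le z'-z\le\bar r}}\big\{J(u,z)+\mathscr E_m(u,u')+c(p')(e^{z'-z}-1)\big\}. \tag{5}$$

The required energy is the least value of $J(u,S)$ over the terminal labels, and backtracking recovers the plan.

It remains to process an arc in $O(|\Lambda|)$ operations. Discard the values $z$ with $J(u,z)=\infty$, and put

$$\phi(r)=c(p')(e^r-1)+\omega\operatorname{dist}(r,[0,\bar r]).$$

For $\omega\ge0$, this function is convex. Hence the matrix $J(u,z)+\phi(z'-z)$, with rows $z'$ and columns $z$, is Monge. For large $\omega$, each row minimum satisfies $0\le z'-z\le\bar r$ whenever some remaining column does. No numerical value of $\omega$ is needed, since we can compare the distance terms first. Fact 1 now gives all the inner minima in (5). ■

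### B. Choice of the Data Grid

A uniform grid is inadequate for two reasons. It may contain no feasible plan when the data or peak-rate constraints are tight. Its relative error can also be of first order. For example, a grid of spacing $\delta$ cannot split a load $\delta$ between two equal cells, which wastes about a fraction $\delta/4$ of the communication energy.

We therefore use points that cluster quadratically after each $S_j$ and repeat with period $\bar r$. For an integer $L\ge1$, let

$$G_L=\Big\{S_j+\bar r\Big(a+\frac{q^2}{L^2}\Big):\ 0\le j\le V+1,\ a\in\mathbb Z,\ q\in\{0,\dots,L-1\}\Big\}, \tag{6}$$

and let $\Lambda_L=G_L\cap[0,S]$. Then $|\Lambda_L|\le(V+2)(\bar K+1)L$.

For a map of resolution $\eta$, let $\Lambda^\eta$ consist of the points of $[0,S]$ that lie in any of the progressions

$$S_j+a'\bar r+\frac{f'}{f}\,(S_{j'}-S_j-a\bar r)+\frac\eta f\,\mathbb Z, \tag{7}$$

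where $j,j'\in\{0,\dots,V+1\}$, $a,a'\in\{0,\dots,\bar K\}$, $f\in\{1,\dots,\bar K\}$, and $f'\in\{0,\dots,f\}$.

**Algorithm 1: Data-Grid Search from State $s$**

1. Set $L=1$ and $\widehat E(s')=\infty$ for all $s'\in C_s$.
2. For each $s'\in C_s$, apply Proposition 1 with $\Lambda_L$. Update $\widehat E(s')$ and store the corresponding plan.
3. Double $L$ and return to step 2.
4. When the budget runs out, return $s^\pi$ from (4) and its stored plan.

The *exact variant* performs step 2 once, with $\Lambda^\eta$ in place of $\Lambda_L$. Neither version needs to know $\Delta$. Both return a complete plan, so a single call at $s=[p_s]$ suffices for the whole trip.

## V. Theoretical Analysis

We first prove the guarantees of Algorithm 1. We then show that its exponents are conditionally optimal and compare it with MCTS.

### A. Convergence and Optimality

Fix a path that admits a plan, together with optimum rates for it. Call $i\in\{0,\dots,K\}$ a *breakpoint* if $z_i\in\{S_0,\dots,S_{V+1}\}$. Both $0$ and $K$ are breakpoints. Consecutive breakpoints $i_0<i_1$ delimit a *block* $\{i_0+1,\dots,i_1\}$. An index is *free* if $0<r_i<\bar r$.

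The first lemma is the familiar water-filling property (cf. [5, Th. 7] and [19]).

*Lemma 1:* Within a block, $c(p_i)e^{r_i}$ has the same value $\lambda$ at all free indices.

*Proof:* Let $i<i'$ be free indices of the block. Transferring a small amount between $r_i$ and $r_{i'}$ changes only $z_i,\dots,z_{i'-1}$. None of these equals any $S_j$, so transfers in both directions are feasible. The derivative $c(p_i)e^{r_i}-c(p_{i'})e^{r_{i'}}$ must therefore vanish. ■

Next, we show that rounding to (6) preserves feasibility and has no first-order cost.

*Lemma 2:* Let $R$ be optimum for $P$, and let $L\ge2\bar r$. There is a $\Lambda_L$-plan $(P,\tilde R)$ with

$$\mathscr E(P,\tilde R)\le\Big(1+\frac{4\bar K\bar r(1+\bar r)}{L^2}\Big)\mathscr E(P,R).$$

*Proof:* Let $\lfloor z\rfloor_L$ be the largest point of $G_L$ not exceeding $z$. This map is nondecreasing, fixes every $S_j$, and satisfies $\lfloor z+\bar r\rfloor_L=\lfloor z\rfloor_L+\bar r$. Set

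$$\tilde z_i=\lfloor z_i\rfloor_L,\qquad \tilde r_i=\tilde z_i-\tilde z_{i-1},\qquad d_i=\tilde r_i-r_i .$$

Applying the map to $z_{i-1}\le z_i\le z_{i-1}+\bar r$ gives (d). Applying it to $z_0=0$, $z_{k_j}\le S_j$, and $z_K=S$ gives (c). Thus $(P,\tilde R)$ is a $\Lambda_L$-plan.

The same properties give $d_i=0$ when $r_i\in\{0,\bar r\}$, and $\tilde z_i=z_i$ at breakpoints. Consequently, the $d_i$ sum to zero over the free indices of each block.

Fix a block whose set $F$ of free indices is nonempty, and let $W=\sum_{i\in F}r_i$. Suppose that it starts at $z_{i_0}=S_j$. Its other rates are $0$ or $\bar r$. Hence, for $i_0\le i\le i_1$, we can write

$$z_i=S_j+a\bar r+t,\qquad a\in\mathbb Z,\quad 0\le t<\bar r,\quad t\le W .$$

Taking $q=\lfloor L\sqrt{t/\bar r}\rfloor$ in (6) gives

$$0\le z_i-\tilde z_i\le\bar r\Big(\sqrt{t/\bar r}-\frac qL\Big)\Big(\sqrt{t/\bar r}+\frac qL\Big)\le\frac{2\sqrt{\bar r\min(W,\bar r)}}{L}.$$

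Each $d_i$ is a difference of two numbers in this range. Therefore, $d_i^2\le4\bar rW/L^2$ and $|d_i|\le2\bar r/L\le1$. By Lemma 1, the identity $\sum_{i\in F}d_i=0$, and (2), the energy of the block increases by

$$\lambda\sum_{i\in F}(e^{d_i}-1)=\lambda\sum_{i\in F}h(d_i)\le\frac{4\bar K\bar r\,\lambda W}{L^2}. \tag{8}$$

Since $1-e^{-r}\ge r/(1+r)$ for $r\ge0$, the original communication energy of the block is at least

$$\lambda\sum_{i\in F}(1-e^{-r_i})\ge\frac{\lambda W}{1+\bar r}. \tag{9}$$

The factor $\lambda W$ cancels between (8) and (9). Blocks without free indices are unchanged, as is the motion energy. Summing over the blocks proves the lemma. ■

For a map of finite resolution, no rounding is needed.

*Lemma 3:* If the map has resolution $\eta$ and $R$ is optimum for $P$, then $(P,R)$ is a $\Lambda^\eta$-plan.

*Proof:* Consider a block that runs from $S_j$ to $S_{j'}$, with $a$ indices at the peak rate and $f$ free indices. If $f=0$, its cumulative values have the form $S_j+a'\bar r$, which (7) includes through $f'=0$.

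Otherwise, its free rates sum to $W=S_{j'}-S_j-a\bar r$. By Lemma 1, each equals $\ln\lambda-\ln c(p_i)$, so any two differ by an element of $\eta\mathbb Z$. Hence $fr_i-W\in\eta\mathbb Z$ for each free $i$, that is, $r_i\in W/f+(\eta/f)\mathbb Z$. An initial part of the block with $a'$ peak indices and $f'$ free indices therefore ends at a point of (7). ■

We can now state the main result.

*Theorem 1:* Consider problem (3) with any positive channel map, and any state $s$ with $0<E^\star(s)<\infty$. There is an absolute constant $C$ such that, with

$$B=C\,N(V+1)^2\,\bar K^{7/2}(1+\bar r),$$

the following statements hold.

1) After $n\ge B$ operations, Algorithm 1 returns a plan satisfying
$$E^\star(s^\pi)\le\widehat E(s^\pi)\le\big(1+(B/n)^2\big)E^\star(s). \tag{10}$$
2) If $n>B/\sqrt\Delta$, then $s^\pi$ is optimum, so the failure probability is zero.
3) If the map has a known resolution $\eta$, the exact variant returns an optimum next state and a plan of energy $E^\star(s)$. Regardless of the gap, it uses
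$$O\big(N(V+1)^3\bar K^8(1+\bar r/\eta)\big)$$
operations.

*Proof:* The set $\Lambda_L$ is obtained by merging $V+2$ sorted lists. By Proposition 1 and $|C_s|\le9$, the round with parameter $L$ takes at most $ML$ operations, where $M=C_1N(V+1)^2\bar K^3$ and $C_1$ is absolute. All rounds up to $L$ take at most $2ML$ operations.

Put $B=8M(1+\bar r)\sqrt{\bar K}$. For $n\ge B$, the last completed round has

$$L\ge\frac n{4M}=2(1+\bar r)\sqrt{\bar K}\,\frac nB\ge2\bar r .$$

Apply Lemma 2 to an optimum plan extending $s$. It gives a $\Lambda_L$-plan on the same path with energy at most $(1+(B/n)^2)E^\star(s)$. Step 2 finds a plan at least as good, which proves (10).

If $n>B/\sqrt\Delta$, then (10) gives $E^\star(s^\pi)<(1+\Delta)E^\star(s)$. The definition of $\Delta$ proves part 2).

For part 3), exactness follows from Lemma 3 and Proposition 1. There are $O((V+1)^2\bar K^4)$ progressions in (7). Each has spacing at least $\eta/\bar K$ and an offset of size $O(\bar K\bar r)$. Its points in $[0,S]$ can therefore be listed in $O(\bar K^2(1+\bar r/\eta))$ operations, and

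$$|\Lambda^\eta|=O\big((V+1)^2\bar K^6(1+\bar r/\eta)\big).$$

The cost of merging the lists is dominated by the bound of Proposition 1, which gives the stated count. ■

In the reward scale of Section II-B, (10) implies that the best reward found is within $(B/n)^2$ of the optimum. Indeed, the loss is at most $(B/n)^2E^\star(s)/\mathscr E_{sp}$ if $E^\star(s)\le\mathscr E_{sp}$, and it is zero otherwise. Parts 1) and 2) thus replace the asymptotic bounds $O(\ln n/n)$ and $\tilde\rho/\ln n$ of [5] by explicit bounds that hold on every run.

*Remark 1 (Finite precision):* Suppose that the inputs are rational, with loads and rates in bits and the map given through $c$ or $\log_2c$. For the exact variant, suppose also that $\eta/\ln2$ is rational. All grid points are then rational multiples of $\ln2$, so feasibility is tested exactly. Replace $e^z$ on $\Lambda$ by nondecreasing positive rational approximations $\hat e(z)$. The matrix $\hat e(z')/\hat e(z)$ is Monge, so Proposition 1 still applies. The energy guarantees therefore hold in the bit model up to an additional relative error $2^{-\nu}$. The overhead is polynomial in $\nu$, $\bar K$, $\bar r$, $\log|\Lambda|$, and the input length.

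### B. Limits on the Convergence Speed

Both lower bounds below use the following workspace. Take unit cells, unit speed, no sites, $p_s=(0,0)$, and $p_f=(2\ell,\ell)$. Choose $T$ between $(1+\sqrt2)\ell$ and $(1+\sqrt2)\ell+1/2$.

A move $(v_1,v_2)$ has length at least $v_1+(\sqrt2-1)v_2$. Equality holds for $(1,0)$ and $(1,1)$, and every other move exceeds this bound by more than $1/2$. The feasible paths are therefore exactly the orderings of $\ell$ moves $(1,0)$ and $\ell$ moves $(1,1)$. All have $K=2\ell+1$ waypoints and the same motion energy.

We write $\langle\alpha,\beta\rangle$ for the cell reached after $\alpha$ axial and $\beta$ diagonal moves. In these coordinates, the feasible paths are the monotone lattice paths from $\langle0,0\rangle$ to $\langle\ell,\ell\rangle$.

In the next theorem, time is measured in the bit model, and "poly" is any fixed polynomial in the input length and $\bar K$.

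*Theorem 2:* Fix $r_{\max}\ge2$ and the motion energy per unit length. Consider instances of (3) with $V=0$ and a map $0.99\le c\le2$ of given resolution $\eta$.

1) Finding an optimum next state from $[p_s]$ is NP-hard.
2) Under SETH, for no $\gamma\in(0,1)$ can such a state be found in time $\mathrm{poly}\cdot(\Delta^{-1/2}+\eta^{-1})^{1-\gamma}$.
3) Under SETH, for no $\gamma\in(0,1)$ can a plan of relative error at most $\epsilon$ be found, for all $\epsilon\in(0,1)$, in time $\mathrm{poly}\cdot\epsilon^{-(1-\gamma)/2}$.

Under randomized SETH, parts 2) and 3) also cover algorithms that fail with probability at most $1/3$.

*Proof:* Take a Subset Sum instance with items $b_1,\dots,b_m$ and target $b_0$, where $1\le b_i\le b_0$. Set

$$\ell=mg+2,\qquad K=2\ell+1,\qquad \eta=\frac{\ln2}{14\cdot10^4K^3b_0},\qquad w_i=14K\eta b_i\quad(0\le i\le m).$$

Here, $g\ge2$ is the least integer with $2^{g-2}\ge\log_2(3\cdot10^5K^3b_0)$. Thus $g=O(\log(2mb_0))$ and $2^{g-2}\ge\log_2(1/\eta)$. Also, $w_i\le w_0\le10^{-4}K^{-2}$. The load is $S=K\ln2$. We specify the map through $x=\ln c\in\eta\mathbb Z$.

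*Step 1 (Tuning).* We claim that, for any $y\in[0,2w_0]$, one can find $\xi_1,\dots,\xi_{g-1}\in\eta\mathbb Z\cap[0,\sqrt{2w_0}]$ with

$$0\le y-\sum_{k=1}^{g-1}\big(h(\xi_k)+h(-\xi_k)\big)\le32\eta^2. \tag{11}$$

Write $h(\xi)+h(-\xi)=\sigma(\xi)^2$, where $\sigma(\xi)=2\sinh(\xi/2)$. On $[0,0.1]$, we have $1\le\sigma'\le1.01$. Hence some nonnegative $\xi\in\eta\mathbb Z$ satisfies

$$\sqrt y-2\eta\le\sigma(\xi)\le\sqrt y,$$

and then $\xi\le\sqrt y$. The slack in this condition allows $\xi$ to be found by bisection with $O(\log(1/\eta))$-bit approximations.

The remainder $y'=y-\sigma(\xi)^2$ lies in $[0,4\eta\sqrt y]$, so

$$\frac{y'}{16\eta^2}\le\Big(\frac{y}{16\eta^2}\Big)^{1/2}.$$

The ratio $y/(16\eta^2)$ starts below $\eta^{-2}$. After $g-1$ repetitions, it is at most $(1/\eta)^{1/2^{g-2}}\le2$, which proves (11). We say that $2(g-1)$ cells with values $\pm\xi_k$ are *tuned to* $y$.

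*Step 2 (The map).* The *reference path* runs straight from $\langle0,0\rangle$ to $\langle0,\ell\rangle$, and then straight to $\langle\ell,\ell\rangle$.

A *chain path* starts with $\langle0,0\rangle,\langle1,0\rangle,\langle2,0\rangle$. For $i=1,\dots,m$, it then follows one of the two boundary branches of the square with opposite corners $\langle2+(i-1)g,(i-1)g\rangle$ and $\langle2+ig,ig\rangle$. It ends with $\langle\ell,\ell-1\rangle,\langle\ell,\ell\rangle$. Each branch has $2g-1$ cells apart from its endpoints.

Cells on these paths are *good*, and all others are *bad*. Since $g\ge2$, a move that leaves a branch before its end enters a bad cell. So does a move from $\langle1,0\rangle$ to $\langle1,1\rangle$, or a move that leaves the reference path after the start. Thus the reference path and the chain paths are the only feasible paths without bad cells.

Assign the following values.

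- Bad cells have $x=\ln2$.
- Cell $\langle1,0\rangle$ has $x=-w_0$.
- In square $i$, one branch is *marked*. It has one cell with $x=w_i$ and $2(g-1)$ cells tuned to $w_i-h(w_i)$.
- On the reference path, $2(g-1)$ interior cells are tuned to $w_0+h(-w_0)-64m\eta^2$.
- All remaining good cells have $x=0$.

The tuning targets lie in $[0,2w_0]$, by (2) and $64m\eta^2\le14K\eta\le w_0$. Every good cell has $|x|\le1/(50K)$. The map therefore has resolution $\eta$ and satisfies $0.99\le c\le2$.

*Step 3 (Paths without bad cells).* Let $x_1,\dots,x_K$ be the values along such a path, and let $X=\sum_ix_i$. The arithmetic–geometric mean inequality gives $\sum_ie^{x_i+r_i}\ge2Ke^{X/K}$. Equality holds at $r_i=\ln2+X/K-x_i$, and these rates are feasible. The least communication energy of the path is therefore

$$Q=2Ke^{X/K}-\sum_ie^{x_i}=K+\sum_i\big(x_i-h(x_i)\big)+2Kh(X/K). \tag{12}$$

Put $Q_0=K-w_0-h(-w_0)$ and $\theta=32m\eta^2$. The reference path has $X=0$. By (11) and (12),

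$$Q_0+2\theta\le Q_{\rm ref}\le Q_0+3\theta,\qquad Q_{\rm ref}\le K. \tag{13}$$

Now consider the chain path that takes the marked branches exactly for $i\in I$. It has $X=14K\eta(\sum_{i\in I}b_i-b_0)$. By (11), each marked branch contributes between $0$ and $32\eta^2$ to the last sum in (12). Hence

$$0\le Q-Q_0-2Kh(X/K)\le\theta .$$

If $\sum_{i\in I}b_i=b_0$, then $Q\le Q_0+\theta$. Otherwise, $14\eta\le|X/K|\le1$, and (2) gives

$$Q\ge Q_0+\tfrac{392}{3}K\eta^2\ge Q_0+4\theta .$$

*Step 4 (Paths with a bad cell).* The tangent to the exponential at $\ln2$ gives, at a good cell,

$$e^x(e^r-1)\ge2(r-\ln2)+1+x-h(x)\ge2(r-\ln2)+1-\frac1{25K}.$$

At a bad cell, $2(e^r-1)\ge2(r-\ln2)+2\ln2$. Since $\sum_i(r_i-\ln2)=0$, a path containing a bad cell has

$$Q\ge K+(2\ln2-1)-\tfrac1{25}>K+\tfrac13>Q_{\rm ref}+\theta .$$

*Step 5 (Conclusion).* By (13) and Steps 3 and 4, the unique optimum first move is to $\langle1,0\rangle$ if the Subset Sum instance is solvable, and to $\langle0,1\rangle$ otherwise. The construction takes polynomial time, which proves part 1).

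In both cases, the other move loses at least $\theta$, while the optimum total energy is $O(K)$. Thus $\Delta^{-1/2}=O(K^{7/2}b_0)$ and $\eta^{-1}=O(K^3b_0)$. An algorithm as in part 2) would solve Subset Sum in time $\mathrm{poly}(m,\log b_0)\,b_0^{1-\gamma}$. So would an algorithm as in part 3), run with $\epsilon$ a sufficiently small constant multiple of $\theta/K$. This time is $O(b_0^{1-\gamma/2}2^{\delta m})$ for every $\delta>0$, contradicting Fact 2. ■

Under SETH, then, the term $(B/n)^2$ in (10) cannot be replaced by $\mathrm{poly}/n^{2+\gamma}$ in the bit model. On the instances above, $\nu=O(\log(K/\eta))$ suffices in Remark 1 to identify the optimum move. The comparison between Theorems 1 and 2 thus does not rely on unit-cost real arithmetic.

*Remark 2 (Predicted maps):* The hard maps are compatible with the predictor in [5, Eq. (1)]. Fix its parameters, with positive shadowing variance, and take one measurement per cell. The predicted mean in decibels is then an invertible affine function of the measurements, and the predicted variance does not depend on their values. Hence every positive map can occur. We do not claim hardness for maps predicted from only a few measurements. Theorem 1 covers both cases.

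### C. Comparison With Monte Carlo Tree Search

Finally, we show that no sharper analysis of (1) could yield a polynomial guarantee. We use the standard device of hiding a single good path. The larger lower bounds in [9], [10] concern abstract trees, whereas these are instances of (3).

*Proposition 2:* Fix $\bar r>0$ and let $\ell\ge4$. There are two instances with $V=0$, $N=O(\ell^2)$, $\bar K=O(\ell)$, and $\Delta=1$ with the following property. For every $1\le n\le2^{\ell/2-2}$, the MCTS of Section II-B, run for $n$ iterations, fails on at least one of them with probability at least $7/16$. Algorithm 1 succeeds on both after $O(\ell^{11/2})$ operations.

*Proof:* Use the workspace of Section V-B with $S=\bar r$. Let $\mathscr E_m$ be the common motion energy, and put $c_0=2(\mathscr E_m+e^{\bar r})/\bar r$. Set $c=c_0$ everywhere, except that $c=1$ at the corner $\langle\ell,0\rangle$ in the first instance and at $\langle0,\ell\rangle$ in the second.

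The unique path through the exceptional corner costs less than $\mathscr E_m+e^{\bar r}$. Every other path costs at least $c_0\bar r$, since $e^r-1\ge r$. Thus $\Delta=1$, and the two instances have different optimum first moves. The straight-line baseline meets neither corner.

Consider a third run on the constant map $c_0$, with the same random choices. All its rewards are equal, so (1) always selects a least-visited child. Every state of depth less than $\ell$ has two children. A state of depth $d\le\ell$ is therefore visited at most $\lceil n/2^d\rceil$ times. Hence every random completion starts at a depth between $1$ and $d_0=\lfloor\log_2n\rfloor+1$.

Reaching either corner requires the first $\ell$ moves to be identical. In any iteration, this has probability at most $2^{d_0-\ell}\le2n2^{-\ell}$. With probability at least $1-2n^22^{-\ell}\ge7/8$, no iteration reaches a corner. On that event, the three runs coincide, and their common decision is wrong for one of the two instances. The two failure probabilities therefore sum to at least $7/8$. The last claim follows from Theorem 1. ■

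## VI. Conclusion

For motion, communication, and sensing on a grid with a prescribed order of sites, we obtained relative error $(B/n)^2$ after $n\ge B$ real-arithmetic operations, with $B$ polynomial and independent of the channel. Wrong moves cease once $n>B/\sqrt\Delta$, and maps of known resolution $\eta$ are solved exactly with work linear in $1/\eta$. For general maps, these exponents are optimal under SETH.

The results are theoretical. We have not optimized the powers of $\bar K$ and $V$, nor compared running times experimentally. It also remains open whether maps predicted from sparse measurements admit faster algorithms.
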